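# Privacy Amplification without Sampling Error: How the Noise Reduction of Omitting Records Is Recovered on the Full Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a differentially private (DP) mechanism on a random sample lets it add less noise, but introduces a sampling error. Recent experiments on canonical mechanisms find that the second effect outweighs the first. We prove a stronger statement for linear queries: essentially all of the noise reduction can be obtained on the full database, with no sampling error.

For every workload, every norm and every mechanism with uniformly bounded error, we construct a mechanism that has exactly the amplified privacy parameters. As the privacy budget decreases, its *total* error is at most $1+o(1)$ times the *noise alone* of the sampled mechanism. In mean squared error it becomes strictly smaller. For mechanisms that are accurate only up to a given database size, we obtain a version under approximate DP, for Euclidean and maximum error, up to logarithmic factors that depend on neither the database size nor the data universe. Thus the optimal error of every such workload depends on $\varepsilon$ and $n$ essentially through $\varepsilon n$.

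Finally, we show that linearity is needed. For some selection problems the sampling error is unavoidable, and sampling is nearly optimal.

## 1 Introduction

Sampling is the standard general way to make a DP mechanism more private. If $\mathcal M$ is $\varepsilon$-DP and $\mathcal S_p$ keeps each record with probability $p$, then $\mathcal M\circ\mathcal S_p$ is roughly $p\varepsilon$-DP [2, 3, 4]. At a fixed privacy target, $\mathcal M$ may therefore add less noise. The price is a sampling error, typically of order $\sqrt{n/p}$ for a sum over $n$ records, which can be far larger than the noise.

Miranda-Pascual, Parra-Arnau and Strufe [1] ask whether this exchange ever pays. Their experiments on Laplace, Gaussian, selection and clustering mechanisms indicate that it does not, and they expect the same of most DP mechanisms.

A statement about all mechanisms needs care. An arbitrary $\mathcal M$ has no noise parameter to recalibrate. Moreover, $\mathcal M\circ\mathcal S_p$ is itself a mechanism on the full database, so it is vacuous to say that some such mechanism is equally good. We therefore give sampling an advantage: we ignore its sampling error and charge it only for its noise. We then ask whether the total error of an equally private mechanism can match that noise. We call this *desampling*.

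Our contributions are as follows:

* We desample every mechanism for linear queries whose error is bounded uniformly over databases (Theorem 1). This holds in every norm, for pure and approximate DP, with a loss factor that tends to 1 as $\varepsilon\to0$. In mean squared error, sampling never reduces the noise by more than an absolute constant factor, and for small or large $\varepsilon$ it strictly increases it (Corollary 2).
* We desample mechanisms that are accurate only on databases of bounded size, over arbitrary universes, up to logarithmic factors (Theorem 3). This removes the sampling error from the usual reduction of small $\varepsilon$ to $\varepsilon=1$ (Corollary 4).
* We give selection problems whose optimal error jumps from $O(\log N)$ to $\Omega(\sqrt N)$ when $\varepsilon$ drops from $1$ to $1/16$ (Theorem 5). Hence desampling is impossible for general tasks.

## 2 Preliminaries and Background

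### 2.1 Differential Privacy

A database $D$ is a finite multiset of records from a universe $\mathcal X$. As in [1], we use unbounded DP, so neighboring databases have the form $D$ and $D_{+y}=D\uplus\{y\}$. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* [5] if
$$\Pr\{\mathcal M(D)\in E\}\le e^{\varepsilon}\Pr\{\mathcal M(D')\in E\}+\delta$$
for all neighbors $D,D'$ and all events $E$.

We use basic composition and *group privacy*: databases at distance $k$ satisfy this inequality with parameters $k\varepsilon$ and $\delta(e^{k\varepsilon}-1)/(e^\varepsilon-1)$. The constants $c_0,C_0>0$, and those in $O(\cdot)$, are absolute.

### 2.2 Linear Queries

A *workload* is a map $a\colon\mathcal X\to V$ into a finite-dimensional normed space. Its answer on $D$ is $a(D)=\sum_{x\in D}a(x)$. For real weights $u$ on the records, we write $a(u)=\sum_x u_x\,a(x)$. Examples include sums, histograms, marginals and range queries.

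The norm is *$\sigma$-smooth* if
$$\tfrac12\big(\|v+w\|^2+\|v-w\|^2\big)\le\|v\|^2+\sigma^2\|w\|^2\quad\text{for all }v,w\in V.\tag{1}$$
For $q\ge2$, the $\ell_q$ norm is $\sqrt{q-1}$-smooth [6]. On $\mathbb R^d$, the $\ell_\infty$ norm is within a factor $e$ of $\ell_q$ for $q=\max\{2,\ln d\}$. Our results for smooth norms therefore cover the maximum error over $d$ queries, with $\sigma=O(\sqrt{\ln(2d)})$.

### 2.3 Sampling in DP

Poisson sampling $\mathcal S_p$ keeps each record independently with probability $p$. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $\mathcal M\circ\mathcal S_p$ is $(\varepsilon',\delta')$-DP with
$$\varepsilon'=\ln\big(1+p(e^\varepsilon-1)\big),\qquad \delta'=p\delta.\tag{2}$$
This bound is tight [3, 4]. More complex sampling designs can lose the amplification [7].

**The utility of sampling.** Hu, Drechsler and Kim [8] compare noise and sampling variance for the Laplace mechanism. Räisä et al. [9] and Kalinin [10] study the effective noise of the sampled Gaussian mechanism, and Dong and Özgür [11] compare sampling schemes for DP-SGD. These works, like the experiments in [1], concern particular mechanisms. Hay et al. [12] observe that many particular algorithms trade database size for $\varepsilon$ exactly, which they call scale–epsilon exchangeability.

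**Results on all mechanisms.** The optimal error for linear queries has been approximately characterized under pure DP for Euclidean error [13, 14], and under approximate DP for mean squared error [15] and for maximum error on large databases [16]. These are the results closest to ours, because they imply approximate scaling laws in $\varepsilon$. They apply to specific norms and lose polylogarithmic factors in the number of queries, the universe size or $1/\delta$. To our knowledge, no scaling law was known with a constant close to 1, for arbitrary norms, or for maximum error at every database size.

## 3 Introducing Desampling to DP

Suppose that $\mathcal M$ estimates $a$ with error $\alpha$. Given the sample $C=\mathcal S_p(D)$, the natural estimate of $a(D)$ is $\mathcal M(C)/p$. Its error is
$$\frac{\mathcal M(C)}p-a(D)=\underbrace{\frac{\mathcal M(C)-a(C)}p}_{\text{noise}}+\underbrace{\frac{a(C)}p-a(D)}_{\text{sampling error}} .$$
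The *desampling problem* asks for a mechanism with the privacy parameters (2) whose total error is about $\alpha/p$, the bound on the noise.

For Laplace or Gaussian noise, it suffices to rescale. Two obstacles arise in general.

First, a mechanism only has to hide whole records, a distinction that also matters for lower bounds [17]. For example, integer noise multiplied by an integer $k$ reveals a count modulo $k$. Adding uniform noise along every direction $a(x)$ would repair this, but at a cost that grows with $|\mathcal X|$.

Second, many mechanisms are not additive and are accurate only up to some database size. Examples are the projection mechanism [15] and mechanisms for thresholds over very large domains [18]. Such mechanisms offer no noise distribution to rescale.

## 4 The Effect of Desampling on Linear Queries

We address the two obstacles in turn. **The proofs are collected in Appendix A.**

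### 4.1 Mechanisms with Uniformly Bounded Error

The *mean error* of $\mathcal M$ is $\sup_D\mathbb E\|\mathcal M(D)-a(D)\|$. For a Euclidean norm, its *RMS error* is $\sup_D(\mathbb E\|\mathcal M(D)-a(D)\|^2)^{1/2}$.

**Theorem 1 (Desampling theorem).** *Let $\mathcal X$ be finite, $\varepsilon>0$ and $0\le\delta\le\min\{\varepsilon,1\}/10$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with mean error $\alpha<\infty$ in an arbitrary norm. For every $\varepsilon'>0$, there is a mechanism that is*
$$\Big(\varepsilon',\ \delta\,\frac{e^{\varepsilon'}-1}{e^{\varepsilon}-1}\Big)\text{-DP}\quad\text{with mean error at most}\quad c_1(\varepsilon)\,\frac{\varepsilon}{\varepsilon'}\,\alpha .$$
*The same statement holds for RMS error, with $c_2(\varepsilon)$ in place of $c_1(\varepsilon)$. The factors satisfy:*

| | $\varepsilon\le1$ | $\varepsilon>1$ |
|---|---|---|
| $c_1(\varepsilon)$ | $1+O(\varepsilon\ln(2/\varepsilon))$ | $O(\varepsilon^2e^{\varepsilon})$ |
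| $c_2(\varepsilon)$ | $1+O(\varepsilon^2\ln(2/\varepsilon))$ | $O(\varepsilon e^{\varepsilon/2})$ |

The proof rests on one observation. Noise that hides the shift $v=a(x)$ contains, with constant probability, an independent fair coin on $\{0,v\}$. This is a vector version of the Bernoulli part decomposition from local limit theory [19]. Coins at scales $1/2,1/4,\dots$ add up to a uniform variable on the segment $[0,v]$. A short series of shrunken copies of the noise therefore smooths it in direction $v$.

The decomposition depends on $v$, but the series does not. Since DP examines one record at a time, a single series serves all directions, and its cost does not depend on $|\mathcal X|$.

For $\varepsilon'$ as in (2), the second privacy parameter in Theorem 1 is exactly $p\delta$. We obtain the following comparison with sampling.

**Corollary 2 (Sampling versus desampling).** *Let $\mathcal M$ be as in Theorem 1, let $p\in(0,1)$, and let $(\varepsilon',\delta')$ be given by (2) with $\varepsilon'\le2$. There is an $(\varepsilon',\delta')$-DP mechanism with total error at most $\rho\,\alpha/p$, where:*

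1. *For mean error in any norm, $\rho\le1+O(\varepsilon\ln(2/\varepsilon))$ if $\varepsilon\le1$, and $\rho=O(\varepsilon^3)$ otherwise.*
2. *For RMS error, $\rho=O(1)$ in all cases. Moreover, $\rho<1$ if $\varepsilon\ge C_0$, or if $\varepsilon\le1$ and $\varepsilon\ln(2/\varepsilon)\le c_0(1-p)$.*

### 4.2 Mechanisms for Databases of Bounded Size

We call $\mathcal M$ *$(\alpha,m)$-accurate* if $\Pr\{\|\mathcal M(D)-a(D)\|\le\alpha\}\ge9/10$ whenever $|D|\le m$. Privacy is still required on all databases.

**Theorem 3 (Desampling at every size).** *Let $\mathcal X$ be arbitrary and let the norm be $\sigma$-smooth. Let $m\ge1$ be an integer, $0<\varepsilon'\le1$ and $0<\delta\le c_0\varepsilon'^2$. If some $(1,\delta)$-DP mechanism is $(\alpha,m)$-accurate, then some $(\varepsilon',C_0\delta)$-DP mechanism is $(\alpha',m/\varepsilon')$-accurate, where*
$$\alpha'=C_0\,\sigma\,\ln^{3/2}(2/\varepsilon')\,\ln(1/\delta)\cdot\frac{\alpha}{\varepsilon'} .$$

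Sampling gives $O(\alpha/\varepsilon')$ *plus* the sampling error, which is of order $\sqrt m/\varepsilon'$ already for one counting query. The bound in Theorem 3 has no such term.

Here the mechanism itself determines which records can be omitted. Run $\mathcal M$ on a random subset $C$, and draw a second subset $C'$ from the posterior given the output. Accuracy forces $a(C)\approx a(C')$, while privacy forces $C$ and $C'$ to disagree on each record with constant probability. We can thus delete $C'\setminus C$ and double the weight of $C\setminus C'$ while barely changing the answer. We repeat this in many small random groups. That hides the effect of a new record on the weights of the others.

The construction combines several known ideas. Muthukrishnan and Nikolov [20] showed that private accuracy implies low discrepancy. Posterior resampling is used by Jung et al. [21], and repeated halving is standard in discrepancy theory [22]. Hiding a record among many groups is amplification by random allocation [23].

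Let $\alpha^*(\varepsilon,\delta,n)$ be the infimum of all $\alpha$ for which an $(\alpha,n)$-accurate $(\varepsilon,\delta)$-DP mechanism exists.

**Corollary 4 (Only $\varepsilon n$ matters).** *For every workload in a $\sigma$-smooth norm, all integers $k,m\ge1$ and all $0<\delta\le c_0/k^2$,*
$$\alpha^*(1/k,\delta,km)\ \ge\ k\,\alpha^*(1,2k\delta,m),$$
$$\alpha^*(1/k,C_0\delta,km)\ \le\ C_0\,\sigma\ln^{3/2}(2k)\ln(1/\delta)\cdot k\,\alpha^*(1,\delta,m).$$

### 4.3 The Impact on Sampling and Suppression

For linear queries, these results explain the adverse effect observed in [1]. Up to the stated factors, the noise reduction from sampling is available without sampling error, so the sampling error is a net loss.

The same benchmark applies to data-dependent suppression. By [1], the mechanism-independent privacy guarantee of a suppression algorithm is no better than (2), where $p$ is its largest inclusion probability.

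## 5 The Effect of Desampling on Selection

A *selection problem* consists of finitely many candidates $h$ with scores $q_h\colon\mathcal X\to[-1,1]$. Write $q_h(D)=\sum_{x\in D}q_h(x)$. The *regret* of an output $\hat h$ is $\max_hq_h(D)-q_{\hat h}(D)$. Computing a mode is an example, as is empirical risk minimization over a finite class. Although the scores are linear, desampling can fail.

**Theorem 5 (Unavoidable sampling error).** *Let $N\ge2$ be a power of two and let $(\ln N)/N\le p\le1/32$. There is a selection problem with the following properties.*

1. *Some $1$-DP mechanism $\mathcal M$ has expected regret $O(\ln N)$ on every database of any size.*
2. *Every $2p$-DP mechanism has expected regret at least $\frac1{12}\sqrt{N/p}$ on some database of size $N$.*
3. *$\mathcal M\circ\mathcal S_p$ is $2p$-DP and has expected regret $O(\sqrt{N\ln N/p})$ on every database of size at most $N$.*

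Desampling would give regret $O(\ln N/p)$. Instead, no mechanism improves on sampling by more than a factor $O(\sqrt{\ln N})$.

## 6 Conclusion

For linear queries, privacy amplification does not require a sampling error. For selection problems it sometimes does. The expectation of [1] therefore holds in a strong form for linear queries, and this strong form does not extend to all tasks.

Our results have the following limits:

* Corollary 2 compares against the general bound (2), not against accounting tailored to a particular mechanism. At intermediate values of $\varepsilon$, it gives a constant rather than $\rho\le1$.
* Theorem 3 does not reduce $\delta$, and its posterior sampling step need not be efficient.
* We do not know whether Theorem 3 holds for pure DP or for all norms.

## Appendix A: Proofs and Additional Lemmas

### A.1 Proofs of Section 4.1: Mechanisms with Uniformly Bounded Error

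Put $\kappa=\delta/(e^\varepsilon-1)$, so that $\kappa\le1/10$. We say that a random vector $Z$ *hides $v$ at level $\eta$* if, for every Borel set $E$, the function
$$F(t)=\Pr\{Z+tv\in E\}+\kappa$$
satisfies
$$F(t\pm1)\le e^\eta F(t)\quad\text{for all }t\in\mathbb R.\tag{3}$$
The mechanism $a(D)+Z$ is $(\eta,\kappa(e^\eta-1))$-DP exactly when $Z$ hides every $a(x)$ at level $\eta$.

The first lemma is a standard reduction to additive noise (cf. [14]).

**Lemma 6.** *There is a random vector $Z$ that hides every $a(x)$ at level $\varepsilon$ and satisfies $\mathbb E\|Z\|\le\alpha$. In the RMS case, we may take $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\alpha^2$.*

*Proof.* Let $D$ contain an independent uniform number in $\{0,\dots,n-1\}$ of copies of each element of $\mathcal X$. Put $Z_n=\mathcal M(D)-a(D)$.

By DP, the laws of $Z_n-a(x)=\mathcal M(D)-a(D_{+x})$ and of $\mathcal M(D_{+x})-a(D_{+x})$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. The second law is within total variation distance $1/n$ of the law of $Z_n$.

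The sequence $Z_n$ is tight by Markov's inequality. Let $Z$ be a subsequential weak limit. The inequalities pass to the limit for continuous $[0,1]$-valued test functions, and hence for Borel sets by regularity. The moment bound passes to the limit by lower semicontinuity. In the RMS case, subtract the mean. ∎

**Lemma 7 (Private noise contains coins).** *Let $Y$ have law $\nu$ and hide $v$ at level $\eta$. Let $\theta=1-e^{-\eta}$, and let $\chi$ be the uniform law on $\{0,v\}$. For every $r\ge1$, there are nonnegative measures $\mu_r,\omega_r$ such that*
$$\nu^{*r}=\chi*\mu_r+\omega_r,\qquad \omega_r(E)\le r\,\big(\theta(1+\kappa)\big)^r\,\big(\nu^{*r}(E)+\kappa\big)\ \text{ for all }E .$$

*Proof.* Let $T$ denote translation by $v$, and put $\mu=\min\{\nu,T^{-1}\nu\}$. Then
$$\omega:=\nu-\chi*\mu=\tfrac12(\nu-T^{-1}\nu)_++\tfrac12(\nu-T\nu)_+\ \ge0 .$$
By (3), each measure $(e^{-\eta}\nu-T^{\pm1}\nu)_+$ has mass at most $\theta\kappa$. Hence $\omega\le\theta(\nu+\beta)$ for a nonnegative measure $\beta$ of mass at most $\kappa$.

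Set $\omega_r=\omega^{*r}$. Then
$$\nu^{*r}-\omega_r=\chi*\mu*\sum_{i=0}^{r-1}\nu^{*i}*\omega^{*(r-1-i)},$$
which defines $\mu_r$. Expanding $(\nu+\beta)^{*r}$ gives
$$\omega_r(E)\le\theta^r\big(\nu^{*r}(E)+(1+\kappa)^r-1\big).$$
The claim follows from $(1+\kappa)^r-1\le r\kappa(1+\kappa)^{r}$. ∎

For $\eta\le1$, define $k(\eta)=3$ and $\lambda(\eta)=\sinh\eta$. For $\eta>1$, define $k(\eta)=\lceil2\eta\rceil+2$ and $\lambda(\eta)=5k(\eta)$.

**Lemma 8 (Interpolation).** *Let $F\ge0$ be bounded and measurable and satisfy (3). Let $k=k(\eta)$, and let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. Then $f(t)=\mathbb EF(t+U_1+\dots+U_k)$ is continuously differentiable, and $|f'|\le\lambda(\eta)f$.*

*Proof.* Let $b_k$ be the density of $U_1+\dots+U_k$, which is a continuously differentiable B-spline supported on $[0,k]$. We have
$$f(t)=\int_0^1\sum_{i\in\mathbb Z}F(u+i)\,b_k(u+i-t)\,du .$$
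It suffices to prove the bound for the inner sum $g(t)$ at fixed $u$. Its coefficients are either all zero, or all positive with consecutive ratios in $[e^{-\eta},e^\eta]$.

*Case $\eta\le1$.* Between two knots, three coefficients contribute. Normalize them to $1-A$, $1$, $1+B$. In the local coordinate $s\in[0,1]$,
$$g=1-\tfrac12A(1-s)^2+\tfrac12Bs^2,\qquad g'=A(1-s)+Bs .$$
Put $S=\sinh\eta$ and $c=\cosh\eta-1$. Then $A\le S-c$, $B\le S+c$ and $S^2=c^2+2c$. Since $S\le2$, the quantity $g'-Sg$ is nondecreasing in both $A$ and $B$. Substituting the upper bounds gives
$$g'-Sg\le\tfrac c2\big(c(1-2s)-S(1-2s+2s^2)\big)\le0,$$
where we used $c\le S$. Reflection gives $-g'\le Sg$.

*Case $\eta>1$.* We use the standard identities
$$b_k'(z)=b_{k-1}(z)-b_{k-1}(z-1),$$
$$(k-1)\,b_k(z)=z\,b_{k-1}(z)+(k-z)\,b_{k-1}(z-1).$$
They give $|b_k'|\le(k-1)b_k$ on $[1,k-1]$.

For $z\in[0,1]$, we have $b_k'(z)=z^{k-2}/(k-2)!$. Since $k\ge4$, we also have
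$$b_k(z+1)=\frac{(z+1)^{k-1}-kz^{k-1}}{(k-1)!}\ge\frac{(z+1)^{k-1}}{2(k-1)!}.$$
Therefore
$$b_k'(z)\le2(k-1)2^{-(k-2)}b_k(z+1)\le2(k-1)e^{-\eta}b_k(z+1).$$
By (3), the term of $g'$ whose argument lies in $[0,1]$ is at most $2(k-1)g$ in absolute value. The same holds at the other end by symmetry. Thus $|g'|\le5(k-1)g$. ∎

**Proof of Theorem 1.**

*Construction.* Take $Z$ from Lemma 6, and put
$$\bar\varepsilon=\max\{1,\varepsilon\},\qquad L=\max\{1,\lfloor1/\varepsilon\rfloor\},\qquad Y=Z/L .$$
Applying (3) $L$ times shows that $Y$ hides every $a(x)$ at level $\bar\varepsilon$.

Let $k=k(\varepsilon)=k(\bar\varepsilon)$ and $\theta=1-e^{-\bar\varepsilon}$. The assumption on $\delta$ gives $\theta(1+\kappa)\le1-e^{-\bar\varepsilon}/2$. For $j\ge1$, set
$$\zeta_j=\frac{4^{-j}\min\{1,\varepsilon^3\}}{3k\,\lambda(\bar\varepsilon)},$$
and let $r_j$ be the least $r\ge1$ with $r(\theta(1+\kappa))^r\le\zeta_j$. Then $r_j=O(j+\ln(2/\varepsilon))$ for $\varepsilon\le1$, and $r_j=O(e^\varepsilon(j+\varepsilon))$ for $\varepsilon>1$.

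Define
$$Z^*=Z+\sum_{j\ge1}2^{-j}\big(Y_j+W_{j,1}+\dots+W_{j,k}\big).$$
Here all terms are independent, $Y_j$ is a copy of $Y$, and each *block* $W_{j,i}$ is a sum of $r_j$ independent copies of $Y$.

*Error.* The series converges in $L^1$, and
$$\mathbb E\|Z^*\|\le\alpha\Big(1+L^{-1}\sum_j2^{-j}(kr_j+1)\Big).\tag{4}$$
In the RMS case, orthogonality gives
$$\mathbb E\|Z^*\|^2\le\alpha^2\Big(1+L^{-2}\sum_j4^{-j}(kr_j+1)\Big).\tag{5}$$

*Privacy.* Fix $v=a(x)$ and a Borel set $E$, and put $\Phi(t)=\Pr\{Z^*+tv\in E\}+\kappa$. We claim that
$$|\Phi'|\le\lambda^*\Phi,\qquad\text{where }\lambda^*=\lambda(\varepsilon)+\min\{1,\varepsilon^3\}.\tag{6}$$

Generate each block from the mixture in Lemma 7. Say that a block *fails* if it is drawn from the part $\omega_{r_j}$. Conditional on not failing, the block equals $\xi v$ plus an independent vector, where $\xi$ is a fair bit.

Conditioning on all other terms and applying Lemma 7, we find that a given block at level $j$ satisfies
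$$\Pr\{Z^*+tv\in E,\ \text{it fails}\}\le\zeta_j\Phi(t),\qquad\Pr\{\text{it fails}\}\le\zeta_j(1+\kappa).$$

Let $H$ be the last level containing a failure, with $H=0$ if there is none. By the Borel–Cantelli lemma, $H$ is finite almost surely. Write $\Phi=\sum_{h\ge0}\Phi_h$, where
$$\Phi_h(t)=\Pr\{Z^*+tv\in E,\ H=h\}+\kappa\Pr\{H=h\}.$$
Since $\kappa\le\Phi$, a union bound gives $\Phi_h\le3k\zeta_h\Phi$ for $h\ge1$.

Now condition on the set of failed blocks, with $H=h$. For each $i$, the bits of the blocks $W_{j,i}$ with $j>h$ contribute $2^{-h}U_iv$ to $Z^*$, where $U_i$ is uniform on $[0,1]$. Setting $Y_0=Z$, we obtain
$$Z^*=2^{-h}\big(Y_h+(U_1+\dots+U_k)v\big)+R,$$
where $Y_h,U_1,\dots,U_k,R$ are independent and $Y_h$ has its original law.

Apply Lemma 8 conditionally on $R$, and average. This gives
$$|\Phi_0'|\le\lambda(\varepsilon)\Phi_0,\qquad|\Phi_h'|\le2^h\lambda(\bar\varepsilon)\Phi_h\le2^{-h}\min\{1,\varepsilon^3\}\,\Phi\quad(h\ge1).$$
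As $\Phi$ is bounded, the series of derivatives converges uniformly. This proves (6).

*The mechanism.* Release $a(D)+(\lambda^*/\varepsilon')Z^*$. Adding a record moves the argument of $\Phi$ by $\varepsilon'/\lambda^*$. By (6), this changes $\Phi$ by a factor of at most $e^{\varepsilon'}$ in either direction. The mechanism is therefore $(\varepsilon',\kappa(e^{\varepsilon'}-1))$-DP.

Finally, $\lambda^*=\varepsilon(1+O(\varepsilon^2))$ and $1/L\le2\varepsilon$ for $\varepsilon\le1$, while $\lambda^*=O(\varepsilon)$ for $\varepsilon>1$. Together with (4) and (5), these give the stated $c_1$ and $c_2$. ∎

**Proof of Corollary 2.** Theorem 1 gives $\rho=c_i(\varepsilon)\,p\varepsilon/\varepsilon'$, with $i=1$ for mean error and $i=2$ for RMS error.

On $[0,1]$, the function $s\mapsto\ln(1+p(e^s-1))$ has second derivative at least $p(1-p)/3$. Hence, for $\varepsilon\le1$,
$$\varepsilon'\ge p\varepsilon\big(1+(1-p)\varepsilon/6\big).$$
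This gives the claims for $\varepsilon\le1$.

For $\varepsilon>1$, the assumption $\varepsilon'\le2$ implies $p(e^\varepsilon-1)=e^{\varepsilon'}-1\le4\varepsilon'$. Thus $p\varepsilon/\varepsilon'=O(\varepsilon e^{-\varepsilon})$. It follows that $\rho=O(\varepsilon^3)$ for mean error and $\rho=O(\varepsilon^2e^{-\varepsilon/2})$ for RMS error. ∎

### A.2 Proofs of Section 4.2: Mechanisms for Databases of Bounded Size

Let $\mathcal M$ be $(1,\delta)$-DP and $(\alpha,m)$-accurate, and let $c_0$ be sufficiently small. We treat repeated records as distinct elements.

Every $x$ satisfies $\|a(x)\|\le2\alpha$. Otherwise, the balls of radius $\alpha$ around $0$ and $a(x)$ would be disjoint, and comparing $\{x\}$ with $\varnothing$ would give $0.9\le0.1e+\delta$. In particular, we may assume $\alpha>0$.

For a set $B$ of records, put $\alpha_B=\alpha\,2^{\max\{0,|B|-m/2\}}$. Define a random coloring $\mathrm{Col}(B)\in\{-1,0,1\}^B$ as follows.

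1. Draw a uniform subset $C\subseteq B$ and an output $o\sim\mathcal M(C)$.
2. Draw $C'$ from the conditional law of $C$ given $o$, independently of $C$ given $o$. Put $u=\mathbf 1_C-\mathbf 1_{C'}$.
3. Return $u$ with probability
$$\phi_B(u)=\frac{2\alpha_B^2}{\max\{2\alpha_B,\|a(u)\|\}^2}\le\frac12,$$
and return $0$ otherwise.

**Lemma 9 (Posterior colorings).** *Let $\Lambda=2600$. For every $B$:*

1. *$\mathrm{Col}(B)$ and $-\mathrm{Col}(B)$ have the same law, and $\mathbb E\|a(\mathrm{Col}(B))\|^2\le2\alpha_B^2$.*
2. *Every $y\in B$ receives a nonzero color with probability at least $0.03$.*
3. *Let $y\notin B$. Let $P$ be the law of $\mathrm{Col}(B)$, and let $Q$ be the law of $\mathrm{Col}(B_{+y})$ restricted to $B$. Then $\sum_u(Q(u)-\Lambda P(u))_+\le5\delta$.*

*Proof.* (1) The sets $C$ and $C'$ are exchangeable, $\phi_B$ is even, and $\phi_B(u)\|a(u)\|^2\le2\alpha_B^2$.

(2) Let $g_0$ and $g_1$ be the densities of $o$ given $y\notin C$ and $y\in C$. They satisfy the $(1,\delta)$ inequality in both directions. Applying it to $\{g_0>g_1\}$ and to its complement gives $\int\min\{g_0,g_1\}\ge2(1-\delta)/(1+e)$. Before step 3, we therefore have
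$$\Pr\{u_y\ne0\}=\int\frac{g_0g_1}{g_0+g_1}\ge\frac{1-\delta}{1+e}\ge0.26 .$$

If $|B|\le m$, then $\|a(u)\|\le2\alpha$ with probability at least $0.8$, because $(C,o)$ and $(C',o)$ have the same law. If $|B|>m$, then $\alpha_B\ge\alpha2^{(|B|+1)/2}\ge\alpha|B|$, so $\|a(u)\|\le2\alpha_B$ always.

In both cases $\phi_B(u)=1/2$ with probability at least $0.8$. The required probability is thus at least $(0.26-0.2)/2=0.03$.

(3) Let $f(C,o)$ be the joint density in step 1 for $B$. Let $\bar f(C,o)$ be the joint density of $(C\cap B,o)$ for $B_{+y}$. These satisfy the $(1,\delta)$ inequality in both directions, and so do their marginals $f(o)$ and $\bar f(o)$. Consequently:

* The set $\{\bar f(C,o)>2e\,f(C,o)\}$ has $\bar f$-mass at most $2\delta$.
* The set $\{f(o)>2e\,\bar f(o)\}$ has $f$-mass at most $2\delta$, and hence $\bar f$-mass at most $\delta$.

For $B_{+y}$, the restricted triple $(C\cap B,o,C'\cap B)$ has density $\bar f(C,o)\bar f(C',o)/\bar f(o)$. Outside a set of mass at most $5\delta$, this density is at most
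$$(2e)^3\,f(C,o)f(C',o)/f(o),$$
which is $(2e)^3$ times the density of the triple for $B$.

It remains to account for step 3. Since $\|a(y)\|\le2\alpha$ and $\alpha_B\le\alpha_{B_{+y}}\le2\alpha_B$, we have $\phi_{B_{+y}}(u,u_y)\le16\,\phi_B(u)$. As $16(2e)^3\le\Lambda$, the terms with $u\ne0$ sum to at most $5\delta$. The term $u=0$ vanishes because $P(0)\ge1/2$. ∎

**Proof of Theorem 3.**

*Construction.* Choose $p=2^{-J}\in(\varepsilon'/80,\varepsilon'/40]$. For $0\le j<J$, set
$$R=\lceil50\ln(1/\delta)\rceil,\qquad\gamma_j=\frac{2^{j-J}}{1000J},\qquad K_j=\Big\lceil\frac{6\Lambda^2\ln(1/\delta)}{\gamma_j^2}\Big\rceil .$$
For small $c_0$, we have $10\delta\le\gamma_0$ and $18\Lambda JR\,\delta^2\le1$.

Every record starts with weight $1$. We process the levels $j=0,\dots,J-1$ in order. At level $j$, a record is *active* while its weight is $2^j$. The level consists of $R$ rounds, each of which does the following.

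1. Assign every active record independently to one of $K_j$ groups, uniformly at random.
2. Apply $\mathrm{Col}$ independently to each group.
3. Add to the weight of each active record $2^j$ times its color.

A record with a nonzero color is thus either *dropped* (weight $0$) or *promoted* (weight $2^{j+1}$). A record still active after $R$ rounds is *frozen* and keeps its weight.

Let $w$ be the final weights, and let $C^*$ be the set of records of weight $2^J$. The output is
$$2^J\mathcal M(C^*)+\sum_{x\text{ frozen}}w_x\,a(x).$$

*Accuracy.* Let $|D|\le m/\varepsilon'$. By Lemma 9(1), the total weight is a nonnegative martingale. It therefore stays at most $m/p$, except with probability $p/\varepsilon'\le1/40$. On this event, $|C^*|\le m$.

Consider a round at level $j$ that starts with total weight at most $m/p$. It has at most $m2^{J-j}\le mK_j/5$ active records. The size of each group $B$ is binomial with mean at most $m/5$, so
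$$\mathbb E\alpha_B^2\le\alpha^2\big(1+2^{-m}\,\mathbb E4^{|B|}\big)\le\alpha^2\big(1+2^{-m}e^{3m/5}\big)\le2\alpha^2 .$$

Let $\Xi$ be the sum of the vectors $2^ja(\mathrm{Col}(B))$ over all groups in all such rounds. Each summand is symmetric given the preceding ones and the group assignment. By (1) and Lemma 9(1),
$$\mathbb E\|\Xi\|^2\le4\sigma^2\alpha^2\sum_{j<J}4^jRK_j=O\big(\sigma^2\alpha^2J^3\ln^2(1/\delta)/p^2\big).$$

When the total weight stays at most $m/p$, the error of the output is
$$\Xi+2^J\big(\mathcal M(C^*)-a(C^*)\big).$$
Apply Markov's inequality to $\|\Xi\|^2$ with failure probability $1/40$, and use the accuracy of $\mathcal M$. With probability at least $0.85$, the error is at most some
$$r=O\big(\sigma\alpha J^{3/2}\ln(1/\delta)/p\big).$$

*Privacy.* Fix any $D$ and $y$. Let the *transcript* $\tau$ list the group assignments and colors of the records of $D$ in all rounds. We compare the runs on $D$ and on $D_{+y}$.

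**One round.** In a round where $y$ is not active, the transcript evolves in the same way in both runs.

For any round at level $j$, let $B_1,\dots,B_{K}$, with $K=K_j$, be the groups formed by the active records of $D$. Let $P_i$ be the law of $\mathrm{Col}(B_i)$. Let $Q_{i,b}(u)$ be the probability that $\mathrm{Col}((B_i)_{+y})$ colors $B_i$ by $u$ and $y$ by $b$. Put
$$\pi_b=\frac1K\sum_i\sum_uQ_{i,b}(u).$$
By Lemma 9, $\pi_1=\pi_{-1}$ and $\pi_0\le0.97$.

In the run on $D_{+y}$, replace every $Q_{i,b}$ by $\tilde Q_{i,b}=\min\{Q_{i,b},\Lambda P_i\}$. This defines a sub-probability measure on runs, which we call the *truncated run*. By Lemma 9(3), each round in which $y$ is active loses mass at most $5\delta$.

By symmetry, $y$ reaches level $j$ with probability at most $2^{-j}$. It is then active for at most $1/0.03$ rounds of that level in expectation. The total lost mass is therefore $O(\delta)$. Similarly, $y$ is frozen with probability at most $2\cdot0.97^R\le2\delta$.

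Suppose that $y$ is active. In the truncated run, the colors $(u_1,\dots,u_K)$ of the other records and the color $b$ of $y$ have conditional mass $L_b\prod_iP_i(u_i)$, where
$$L_b=\frac1K\sum_{i=1}^K\frac{\tilde Q_{i,b}(u_i)}{P_i(u_i)} .$$
Both $L_b$ and $\pi_b$ are functions of $\tau$, defined in every round.

In the run on $D$, given the past and the groups, $L_b$ is an average of $K$ independent variables in $[0,\Lambda]$. Its mean is within $5\delta\le\gamma_j/2$ of $\pi_b$. By Hoeffding's inequality,
$$\Pr\{|L_b-\pi_b|>\gamma_j\}\le2\delta^3 .$$

Call $\tau$ *good* if $|L_b-\pi_b|\le\gamma_j$ for all $b$ in all rounds. In each round of the truncated run, the conditional law of the other records' colors is at most $3\Lambda$ times their law in the run on $D$. Bad transcripts therefore have mass at most $18\Lambda JR\,\delta^3\le\delta$, both in the run on $D$ and in the truncated run.

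**One level.** Fix a good $\tau$ and a level $j$. Let $L_{t,b}$ be the value of $L_b$ in round $t$, and put $z_t=\prod_{i<t}L_{i,0}$. Then $z_t\le0.98^{t-1}$, so $\sum_tz_t\le50$ and $z_{R+1}\le\delta$.

The likelihood factors for promoting and for dropping $y$ at this level are
$$A_j^{\pm}=\sum_{t=1}^Rz_tL_{t,\pm1}.$$
Since $\pi_{\pm1}=(1-\pi_0)/2$, we have
$$\big|z_tL_{t,\pm1}-\tfrac12(z_t-z_{t+1})\big|\le\tfrac32\gamma_jz_t .$$
Summing over $t$ gives $|A_j^\pm-\frac12|\le75\gamma_j+\delta/2\le76\gamma_j$.

**All levels.** Put $\Pi_j=\prod_{i<j}A_i^+$. Since $\sum_i\gamma_i\le1/1000$, we have $\Pi_j\le1.2\cdot2^{-j}$.

Relative to the probability of $\tau$ in the run on $D$, the truncated run gives the events "$\tau$ and $y\in C^*$" and "$\tau$ and $y$ is dropped" the respective weights
$$S_1=\Pi_J,\qquad S_0=\sum_{j<J}\Pi_jA_j^- .$$
We have $S_1\le1.2p$. Telescoping gives
$$|S_0+S_1-1|=\Big|\sum_{j<J}\Pi_j(A_j^++A_j^--1)\Big|\le\sum_{j<J}1.2\cdot2^{-j}\cdot152\gamma_j\le0.2p .$$
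Hence $S_0\ge1-2p$ and $S_0+eS_1\le1+3p$.

**The output.** Fix an event $E$, and let $P_D(E)$ denote its probability in the run on $D$. Let $F(\tau)$ be its conditional probability given $\tau$ in that run.

In the run on $D_{+y}$, the conditional probability equals $F(\tau)$ if $y$ is dropped, and is at most $eF(\tau)+\delta$ if $y\in C^*$. Summing over good transcripts and adding the exceptional masses, we obtain
$$(1-2p)\big(P_D(E)-\delta\big)\ \le\ P_{D_{+y}}(E)\ \le\ (1+3p)P_D(E)+O(\delta).$$
The construction is therefore $(3p,O(\delta))$-DP.

*Success probability.* Run the construction three times independently, and return a member of the closest pair of outputs. The result is $(9p,O(\delta))$-DP, and $9p\le\varepsilon'$. With probability at least $0.93$, two of the outputs are within $r$ of $a(D)$. The returned output is then within $3r$ of $a(D)$. ∎

**Proof of Corollary 4.** For the first inequality, repeat every record $k$ times, run the $(1/k,\delta)$-DP mechanism, and divide its output by $k$. By group privacy, the result is $(1,2k\delta)$-DP. The second inequality is Theorem 3 with $\varepsilon'=1/k$. ∎

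### A.3 Proofs of Section 5: The Effect of Desampling on Selection

**Proof of Theorem 5.** Write $N=2^d$, and put
$$n=16pN\le N/2,\qquad\gamma=1/\sqrt{2n},\qquad L=\lceil2e^{n/8}\rceil .$$
A record is a pair $(x,z)\in\mathbb F_2^d\times[L]$, where $z$ is its *label*. There are two kinds of candidates:

* A *character* $(s,\pm)$, for $s\in\mathbb F_2^d\setminus\{0\}$, has score $\pm(-1)^{\langle s,x\rangle}$.
* A label $z$ has score $\gamma$ on records with that label, and $-\gamma$ on all other records.

Let $n_z$ be the number of records of $D$ with label $z$. The total score of $z$ is $\gamma(2n_z-|D|)$. The best character always has a nonnegative score.

(1) The mechanism applies the exponential mechanism [24] twice.

* It draws a label $\hat z$ with probability proportional to $e^{n_z/2}$. This is $\frac12$-DP, because adding a record multiplies one weight by $e^{1/2}$ and leaves the others unchanged.
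* It then selects among $\hat z$ and all characters, with probability proportional to $e^{q_h(D)/4}$. This is $\frac12$-DP and has expected regret at most $4\ln(2N)$ relative to these candidates.

It remains to bound the loss from excluding the other labels.

Suppose first that $|D|\le n$. By Parseval's identity,
$$\sum_{s\ne0}q_{(s,+)}(D)^2\ge N|D|-|D|^2\ge N|D|/2 .$$
Some character therefore has score at least $\sqrt{|D|/2}\ge\gamma|D|$. No label does better, so there is no loss.

Suppose now that $|D|>n$. A loss requires a label $z$ with margin $\Delta=2n_z-|D|>0$ and $\hat z\ne z$. There is at most one such label, and the loss is at most $\gamma\Delta\le\Delta$. Since $t\mapsto e^{t/2}-1$ is superadditive on $[0,\infty)$,
$$\Pr\{\hat z\ne z\}\le\big(L+e^{(|D|-n_z)/2}\big)e^{-n_z/2}\le3e^{-|D|/8}+e^{-\Delta/2}.$$
The expected loss is at most $3|D|e^{-|D|/8}+\Delta e^{-\Delta/2}\le10$.

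(2) We use a packing argument as in [13]. Let $\mathcal M'$ be $2p$-DP. Some label $z$ satisfies $\Pr\{\mathcal M'(\varnothing)=z\}\le1/L$. Take $D=\mathbb F_2^d\times\{z\}$. By group privacy,
$$\Pr\{\mathcal M'(D)=z\}\le e^{2pN}/L\le1/2 .$$
On $D$, the label $z$ has score $\gamma N$, every character has score $0$, and every other label has a negative score. The expected regret is at least $\gamma N/2\ge\frac1{12}\sqrt{N/p}$.

(3) Privacy follows from (2). Let $C=\mathcal S_p(D)$. By part 1, the expected regret on $D$ is at most
$$O(\ln N/p)+2\,\mathbb E\max_h|q_h(C)/p-q_h(D)| .$$

There are fewer than $2N$ characters, so Bernstein's inequality bounds their contribution by $O(\sqrt{N\ln N/p}+\ln N/p)$.

For the labels, the squared errors of the rescaled counts $n_z$ have total expectation at most $N/p$. The same bound holds for the rescaled database size. The labels thus contribute $O(\sqrt{N/p})$.

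Since $pN\ge\ln N$, the total is $O(\sqrt{N\ln N/p})$. ∎
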